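\documentclass[10pt,a4paper]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newcommand{\ii}{\mathrm{i}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\bSigma}{\boldsymbol{\Sigma}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{ex}[theorem]{Example}
\newtheorem{rem}[theorem]{Remark}

\begin{document}

\title[Optimal Variance Bounds for Acyclic Lyapunov Models]{Optimal Variance Bounds for Acyclic Lyapunov Models with Signed Edge Weights}
\author{Claude}
\date{Autonomous unpublished manuscript}

\keywords{Gaussian Markov processes, graphical models, Lyapunov equation, marginal variances}
\subjclass{62A09, 15A24, 41A17}

\begin{abstract}
Consider an acyclic Lyapunov model on $d$ nodes with diagonal volatility matrix and with diagonal drift entries in $[-1,0)$. For non-negative edge weights, Hansen showed that the last node inherits at least half of the variance of the input from its parents. We determine what replaces one half when the weights may have either sign. For unrestricted weights the best constant is $\sin^2(\pi/(2d))$. If the volatility matrix is the identity and the weights lie in $[-W,W]$, the best constant is within absolute factors of
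\[
\left(\frac{\log(1+Wd)}{d\log(1+W)}\right)^2
\]
for all $d\ge 2$ and $W>0$. For $W=1$ the order is thus $(\log d/d)^2$, and it is attained by a model in which every edge has weight $-1$.
\end{abstract}

\maketitle

\section{Introduction}

A stable $d\times d$ \emph{drift matrix} $M$ and a positive semidefinite \emph{volatility matrix} $C$ specify a stationary Gaussian process through
\[
\mathrm{d}X_t = MX_t\dd t + C^{1/2}\dd B_t,
\]
with $B_t$ a standard Brownian motion in $\mathbb{R}^d$. The covariance matrix $\Sigma$ of $X_t$ is determined by the Lyapunov equation
\begin{equation}\label{eq:lyap}
M\Sigma+\Sigma M^T+C=0.
\end{equation}
Zero patterns in $M$ and $C$ give the graphical models of \citet{VH20}.

Let $d\geq 2$, let $M$ be lower triangular and let $C$ be diagonal. Write $b=(m_{d1},\dots,m_{d(d-1)})$, let $\bSigma_{11}$ be the covariance matrix of the first $d-1$ coordinates, and put
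\begin{equation}\label{eq:VR}
V=b\,\bSigma_{11}b^T,\qquad R=\Sigma_{dd}+\frac{c_{dd}}{2m_{dd}}.
\end{equation}
Thus $V$ is the variance of the input that node $d$ receives from its parents, and $R$ is the amount by which this input raises the variance of node $d$. As an application of his trek rule, \citet[Proposition 3.3]{H24} proved that
\begin{equation}\label{eq:hansen}
R\ge \tfrac12 V\qquad\text{if all } m_{jj}\in[-1,0) \text{ and } m_{jk}\ge 0 \text{ for } k<j.
\end{equation}
His motivation was the tendency of variances to grow along a topological order, which \citet{RSW21} documented for additive noise models. He noted that \eqref{eq:hansen} can fail for negative weights, and he asked whether $R$ can be bounded under other assumptions \citep[Remark 3.8]{H24}.

We determine how much of \eqref{eq:hansen} survives when the sign condition is dropped and the condition $m_{jj}\in[-1,0)$ is kept. Section \ref{sec:free} shows that the best constant is $\sin^2(\pi/(2d))$. The main result, Theorem \ref{thm:main}, treats $C=I$ and weights bounded by $W$ in absolute value. It states that the best constant is then of order
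\begin{equation}\label{eq:law}
\left(\frac{\log(1+Wd)}{d\log(1+W)}\right)^2,
\end{equation}
uniformly in $d$ and $W$. A fixed bound on the weights therefore improves the order $d^{-2}$ by exactly a factor $(\log d)^2$. For $W=1$ the worst order occurs on a graph whose edges all have weight $-1$, although the same graph satisfies \eqref{eq:hansen} when they all have weight $+1$. For $W\le 1$, Corollary \ref{cor:degree} also gives the optimal order under a bound on the degrees.

Other recent work on Lyapunov models concerns conditional independence \citep{B24} and identifiability \citep{D23,A25,RH26}, and we know of no earlier extension of \eqref{eq:hansen} to signed weights. The analytic inequality behind Section \ref{sec:free} is classical in substance. For equal diagonal entries it is equivalent to the bound of \citet{F16} on the first coefficient of a non-negative trigonometric polynomial; see also \citet{T60} and \citet{HH92}. For unequal entries it is closely related to the description of numerical ranges of compressed shifts by \citet{GW98} and \citet{M98}, and to the extension of Fej\'er's bound by \citet{G10}. These results impose no bound on the entries of a matrix realizing the extremal function. The two halves of \eqref{eq:law} require the constructions and the growth argument of Section \ref{sec:bounded}.

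\subsection{Acyclic models}
Throughout, a \emph{model} is a pair $(M,C)$ with $d \geq 2$, where $M$ is real and lower triangular with \emph{rates} $a_j=-m_{jj}>0$, and $C$ is diagonal and positive semidefinite. For $k<j$ its graph has an edge $k\to j$ of \emph{weight} $m_{jk}$ whenever $m_{jk}\ne0$. Self-loops are not counted as edges. The upper left $(d-1)\times(d-1)$ blocks of $M$ and $C$ are denoted $A$ and $C_{11}$.

We write $\|\cdot\|$ for the Euclidean norm and its operator norm, $\one$ for a column of ones, and $J$ for a square matrix with ones strictly below the diagonal and zeros elsewhere. The notation $x\lesssim y$ means $x\le Ky$ for an absolute constant $K$, and $x\asymp y$ means $x\lesssim y\lesssim x$.

\subsection{The Lyapunov equation in the frequency domain}
The solution of \eqref{eq:lyap} is $\int_0^\infty e^{tM}Ce^{tM^T}\dd t$, so Plancherel's theorem gives
\[
\Sigma=\frac1{2\pi}\int_{\mathbb R}(\ii\omega I-M)^{-1}C\,(-\ii\omega I-M^T)^{-1}\dd\omega .
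\]
The same formula expresses $\bSigma_{11}$ by $A$ and $C_{11}$. Define
\[
F(s)=b(sI-A)^{-1}C_{11}^{1/2},\qquad S(\omega)=\|F(\ii\omega)\|^2 .
\]
The last row of $(sI-M)^{-1}$ is $(s+a_d)^{-1}\bigl(b(sI-A)^{-1},1\bigr)$, and hence
\begin{equation}\label{eq:spec}
V=\frac1{2\pi}\int_{\mathbb R}S(\omega)\dd\omega,\qquad
R=\frac1{2\pi}\int_{\mathbb R}\frac{S(\omega)}{a_d^2+\omega^2}\dd\omega .
\end{equation}
Expanding the inverse of the triangular matrix $sI-A$ shows that
\begin{equation}\label{eq:paths}
F_j(s)=c_{jj}^{1/2}\sum_{\gamma}m_\gamma\prod_{k\in\gamma,\,k\ne d}\frac1{s+a_k}
=\frac{p_j(s)}{\prod_{k<d}(s+a_k)} .
\end{equation}
Here $\gamma$ runs over the directed paths from $j$ to $d$, $m_\gamma$ is the product of the weights along $\gamma$, and $p_j$ is a real polynomial of degree at most $d-2$.

\subsection{Linear additive noise models}
If $X_d=b(X_1,\dots,X_{d-1})^T+\varepsilon_d$ with independent noise $\varepsilon_d$, then $\operatorname{Var}(X_d)=\operatorname{Var}(\varepsilon_d)+V$, so all of the input variance is inherited. By \eqref{eq:spec}, a node in a Lyapunov model damps the rapidly oscillating part of its input. The question is therefore how high the frequencies are at which $S$ can concentrate, given that all eigenvalues of $M$ are real.

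\section{Unrestricted edge weights}\label{sec:free}

For given rates, the extreme values of $R/V$ are described by two frequencies.

\begin{definition}
For $a_1,\dots,a_d>0$, let $\omega_+$ and $\omega_-$ be the unique positive solutions of
\[
\sum_{j=1}^d\arctan\frac{a_j}{\omega_+}=\frac\pi2
\qquad\text{and}\qquad
\sum_{j=1}^d\arctan\frac{\omega_-}{a_j}=\frac\pi2 .
\]
\end{definition}

The following lemma is the classical ingredient. We include a proof by Gauss quadrature.

\begin{lemma}\label{lem:quad}
For a real polynomial $p$ of degree at most $d-2$ and $k \in \{0,2\}$, let
\[
I_k(p)=\int_{\mathbb R}\frac{\omega^k|p(\ii\omega)|^2}{\prod_{j=1}^d(\omega^2+a_j^2)}\dd\omega .
\]
Then $\omega_-^2I_0(p)\le I_2(p)\le\omega_+^2I_0(p)$, and each inequality is an equality for some $p\neq0$.
\end{lemma}

\begin{proof}
Let $\Pi_\pm(\omega)=\prod_j(\omega\pm\ii a_j)$ and $P=(\Pi_++\Pi_-)/2$. This is a real polynomial of degree $d$ with $P(-\omega)=(-1)^dP(\omega)$. On the real line $P=|\Pi_+|\cos\phi$, where $\phi(\omega)=\sum_j\arg(\omega+\ii a_j)$ decreases strictly from $d\pi$ to $0$. Thus $P$ has $d$ simple zeros
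\[
\omega_+=x_1>x_2>\dots>x_d=-\omega_+ .
\]
Let $\mu$ be the measure with density $1/(\Pi_+\Pi_-)$. If $\deg q\le d-2$, then
\[
\int qP\dd\mu=\frac12\int\frac{q}{\Pi_+}\dd\omega+\frac12\int\frac{q}{\Pi_-}\dd\omega=0,
\]
since each integrand is $O(|\omega|^{-2})$ and has all its poles in one half-plane. Division by $P$ now gives
\[
\int f\dd\mu=\sum_{k=1}^d\lambda_kf(x_k)\qquad\text{for }\deg f\le 2d-2,
\]
where $\lambda_k=\int\ell_k\dd\mu$ and $\ell_1,\dots,\ell_d$ are the Lagrange polynomials of the zeros. Taking $f=\ell_k^2$ shows that $\lambda_k>0$. Consequently
\[
\omega_+^2I_0(p)-I_2(p)=\sum_{k=1}^d\lambda_k(\omega_+^2-x_k^2)|p(\ii x_k)|^2\ge0 .
\]
Equality holds for $p(s)=\prod_{k=2}^{d-1}(s-\ii x_k)$, which is real by the symmetry of the zeros.

For the other inequality let $\tilde p(s)=s^{d-2}p(1/s)$, and define $\tilde I_k$ and $\tilde\omega_+$ from the rates $1/a_j$. Substituting $1/\omega$ for $\omega$ gives $I_0(p)=\alpha\tilde I_2(\tilde p)$ and $I_2(p)=\alpha\tilde I_0(\tilde p)$ with $\alpha=\prod_ja_j^{-2}$. Since $\tilde\omega_+=1/\omega_-$ and $p\mapsto\tilde p$ is a bijection, the first part applies.
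\end{proof}

\begin{theorem}\label{thm:range}
Every model with rates $a_1,\dots,a_d$ satisfies
\begin{equation}\label{eq:range}
\frac{V}{a_d^2+\omega_+^2}\le R\le\frac{V}{a_d^2+\omega_-^2}.
\end{equation}
For any given rates, each bound is attained by a model with $V>0$, and neither constant can be improved by requiring $C=I$.
\end{theorem}

\begin{proof}
By \eqref{eq:spec} and \eqref{eq:paths},
\[
2\pi R=\sum_{j<d}I_0(p_j),\qquad 2\pi V=\sum_{j<d}\bigl(a_d^2I_0(p_j)+I_2(p_j)\bigr),
\]
so \eqref{eq:range} follows from Lemma \ref{lem:quad}.

Let the first $d-1$ nodes form the path $1\to2\to\dots\to d-1$ with unit weights, and let $c_{11}=1$. Then
\[
p_1(s)=\sum_{j=1}^{d-1}b_j\prod_{j<k<d}(s+a_k).
\]
The products have degrees $d-2,\dots,0$, so $b$ can be chosen to make $p_1$ either of the extremal polynomials. For $C=\operatorname{diag}(1,0,\dots,0)$ the other $p_j$ vanish and the bound is attained. For $C=I$, multiply the weights of all edges leaving node $1$ by $t$. This multiplies $p_1$ by $t$ and leaves the other $p_j$ unchanged, so $R/V$ tends to the extreme value as $t\to\infty$.
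\end{proof}

\begin{corollary}\label{cor:sine}
Every model with all $m_{jj}\in[-1,0)$ satisfies
\[
\Sigma_{dd}\ge-\frac{c_{dd}}{2m_{dd}}+\sin^2\Bigl(\frac{\pi}{2d}\Bigr)\,b\,\bSigma_{11}b^T .
\]
The constant is optimal for every $d\ge2$, even when $C=I$ and all $m_{jj}=-1$.
\end{corollary}

\begin{proof}
The frequency $\omega_+$ increases with each rate, and it equals $\cot(\pi/(2d))$ when all rates are $1$.
\end{proof}

\begin{ex}
For $d=2$ the constant is $1/2$. For $d=3$ and unit rates the extremal polynomial is $p(s)=s$, and the construction above gives
\[
M=\begin{pmatrix}-1&0&0\\1&-1&0\\1&-1&-1\end{pmatrix},\qquad C=\operatorname{diag}(1,0,0).
\]
The two paths from $1$ to $3$ cancel at frequency zero. We have $S(\omega)=\omega^2/(1+\omega^2)^2$, so $V=1/4$ and $R=1/16=\sin^2(\pi/6)V$.
\end{ex}

\section{Bounded edge weights}\label{sec:bounded}

Requiring $C=I$ does not improve Corollary \ref{cor:sine}. A bound on the weights alone does not help either: multiplying the $j$-th variable by $\varepsilon^j$ preserves $R/V$ and replaces $m_{jk}$ by $\varepsilon^{j-k}m_{jk}$. We now impose the two restrictions together.

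\begin{definition}
For $d\ge2$ and $W>0$, let $\kappa(d,W)$ be the largest number such that $R\ge\kappa(d,W)V$ for all models on $d$ nodes with $C=I$, rates in $(0,1]$ and weights in $[-W,W]$. Let
\[
L=L(d,W)=\frac{d\log(1+W)}{\log(1+Wd)} .
\]
\end{definition}

We write $T=Wd$. The inequalities $1+Wd\le(1+W)^d$ and $x/(1+x)\le\log(1+x)\le x$ give $1\le L\le1+T$.

\begin{theorem}\label{thm:main}
There are absolute constants $K_1,K_2>0$ such that
\[
K_1L(d,W)^{-2}\le\kappa(d,W)\le K_2L(d,W)^{-2}
\]
for all $d\ge2$ and $W>0$. The upper bound is witnessed by a model with all rates equal to $1$. If $W\le1$, every edge of this model can be taken to have weight $-W$.
\end{theorem}

The proof is in Section \ref{sec:proof}. We first construct the models for the upper bound.

\subsection{Cascade models}
A block of $n$ nodes joined by edges of weight $-u$ can amplify frequencies of order $un$. We connect such blocks in series, and we use enough of them for these frequencies to dominate the low frequency noise that enters at every node. The number of blocks needed is the source of the logarithms in $L$.

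\begin{definition}
Let $u\in(0,1]$ and let $v_l\in\mathbb R^{n_l}$, $l=1,\dots,N$, be row vectors. The \emph{cascade model} has $C=I$ and unit rates. Its nodes form consecutive blocks numbered $N,N-1,\dots,0$. Block $0$ consists of the last node, and block $l\ge1$ has $n_l$ nodes. The edges are as follows.
\begin{enumerate}
\item Each node has an edge of weight $-u$ to every later node in its own block.
\item For $l \geq 1$, the $j$-th node of block $l$ has an edge of weight $v_{l,j}$ to every node of block $l-1$.
\end{enumerate}
\end{definition}

For a real frequency $\omega$ we write
\[
z=\frac1{1+\ii\omega},\qquad w=1-uz=\frac{1-u+\ii\omega}{1+\ii\omega},
\]
so that $|z|\le1$ and $|w|\le1$.

\begin{lemma}\label{lem:cascade}
In a cascade model let $h_l=v_l(z^{-1}I+uJ)^{-1}$ and $g_l=h_l\one$. Then
\begin{equation}\label{eq:cascade}
S(\omega)=\sum_{l=1}^N|g_1\cdots g_{l-1}|^2\|h_l\|^2,\qquad g_l=z\sum_{j=1}^{n_l}v_{l,j}w^{j-1},
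\end{equation}
and, with $v_{l,n_l+1}=0$,
\begin{equation}\label{eq:h}
\frac{|g_l|^2}{n_l}\le\|h_l\|^2\le n_l|z|^2\Bigl(\sum_{j=1}^{n_l}|v_{l,j}-v_{l,j+1}|\Bigr)^2 .
\end{equation}
In particular, $S(\omega)\ge|g_1\cdots g_N|^2/n_N$.
\end{lemma}

\begin{proof}
Let $F^{(l)}$ be the part of $F(\ii\omega)$ belonging to block $l$. The equation $F(\ii\omega)(\ii\omega I-A)=b$ reads
\[
F^{(1)}(z^{-1}I+uJ)=v_1,\qquad F^{(l)}(z^{-1}I+uJ)=(F^{(l-1)}\one)\,v_l\quad(l\ge2).
\]
Hence $F^{(l)}=g_1\cdots g_{l-1}h_l$, which gives the formula for $S$.

Fix $j$, and let $y$ be the column vector with $y_k=zw^{k-j}$ for $k\ge j$ and $y_k=0$ otherwise. Since $uz=1-w$, the vector $(z^{-1}I+uJ)y$ has entries $1$ for $k\ge j$ and $0$ otherwise. Therefore
\[
\sum_{k\ge j}h_{l,k}=z\sum_{k\ge j}v_{l,k}w^{k-j}.
\]
The case $j=1$ is the formula for $g_l$. Taking differences gives $h_{l,j}=z\sum_{k\ge j}(v_{l,k}-v_{l,k+1})w^{k-j}$, and thus the upper bound in \eqref{eq:h}. The lower bound is the Cauchy--Schwarz inequality.
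\end{proof}

\begin{lemma}\label{lem:phase}
There is an absolute constant $\omega_*$ such that $|1-w^\nu|^2\ge5/2$ whenever $u\in(0,1]$, $\omega\ge\omega_*$, $\nu\in\mathbb N$ and $2\le\nu u/\omega\le4.35$.
\end{lemma}

\begin{proof}
For $\omega\ge2$ we have $\log w=\ii u/\omega+O(u/\omega^2)$, uniformly in $u$. With $\theta=\nu u/\omega$ this gives $w^\nu=e^{\ii\theta}+O(1/\omega)$. On $[2,4.35]$ we have $|1-e^{\ii\theta}|^2=2-2\cos\theta\ge2.7$.
\end{proof}

Let $t_0=\max\{80,4\omega_*\}$. Both constructions use the following consequence of \eqref{eq:spec}: if $a_d=1$, $V>0$ and $\omega_0>0$, then
\begin{equation}\label{eq:split}
\frac RV\le\frac1{\omega_0^2}+\frac{R_0}V,\qquad\text{where } R_0=\frac1{2\pi}\int_{-\omega_0}^{\omega_0}|z|^2S(\omega)\dd\omega .
\end{equation}
In the first construction all weights are equal. A single block then also amplifies many low frequencies, and we choose the block sizes at random to prevent these unwanted peaks from lining up.

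\begin{proposition}\label{prop:random}
Let $0<W\le1$, $t=Wn\ge t_0$ and $N\ge30\log t$, with $n,N\in\mathbb N$. Let $n_1,\dots,n_N$ be independent and uniform on $\{n+1,\dots,2n\}$. The cascade model with these block sizes and all weights equal to $-W$ has $V>0$ and satisfies $\mathbb E(R/V)\lesssim t^{-2}$.
\end{proposition}

\begin{proof}
Here $u=W$, and Lemma \ref{lem:cascade} gives $g_l=w^{n_l}-1$ and $\|h_l\|^2\le2nW^2=2Wt$.

If $0.46\,t\le\omega\le0.5\,t$, then $2\le n_lW/\omega\le4.35$ for every possible block size. By Lemma \ref{lem:phase}, $S(\omega)\ge(5/2)^N/(2n)$ on this interval. For every outcome we thus have
\begin{equation}\label{eq:Vbig}
V\gtrsim W(5/2)^N .
\end{equation}

Let $\omega_0=t/20$. For $|\omega|\le\omega_0$ we have $1/|z|\le1+t/20\le t/16$. Summing a geometric series,
\[
\mathbb E|g_l|^2\le2+2|\mathbb Ew^{n_l}|\le2+\frac4{n|1-w|}=2+\frac4{t|z|}\le\frac94 .
\]
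By independence and \eqref{eq:cascade}, $\mathbb ES(\omega)\le2Wt(9/4)^N$ for these $\omega$, so $\mathbb ER_0\le Wt(9/4)^N$. Now \eqref{eq:split} and \eqref{eq:Vbig} give
\[
\mathbb E(R/V)\lesssim t^{-2}+t(9/10)^N\lesssim t^{-2},
\]
because $30\log(10/9)>3$.
\end{proof}

Large weights make it possible to use fewer blocks. In this case we suppress the low frequencies by letting the weights vary linearly within a block.

\begin{proposition}\label{prop:tent}
Let $W\ge8$, $n\ge t_0$ and $N\ge4+3\log n/\log W$, with $n,N\in\mathbb N$. The cascade model with $u=1$, $n_l=2n-1$ and $v_{l,j}=W\min\{j,2n-j\}/n$ has $V>0$ and satisfies $R/V\lesssim n^{-2}$.
\end{proposition}

\begin{proof}
All blocks have the same $g=g_l$ and $h=h_l$. Since $1-w=z$ and $\sum_jv_{l,j}w^{j-1}=(W/n)(1+w+\dots+w^{n-1})^2$, Lemma \ref{lem:cascade} gives
\[
g=\frac{W(1-w^n)^2}{nz},\qquad\|h\|^2\le8nW^2|z|^2 .
\]
For $n/4\le\omega\le n/2$, Lemma \ref{lem:phase} shows that $|g|\ge W/2$, so $S(\omega)\ge(W/2)^{2N}/(2n)$. Hence
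\begin{equation}\label{eq:Vtent}
V\gtrsim(W/2)^{2N}\ge W^N\ge W^4n^3 .
\end{equation}

Let $\omega_0=n/20$. For $|\omega|\le\omega_0$ we have $1/|z|\le n/16$, and so $|g|\le4W/(n|z|)\le W/4$. Moreover,
\[
|z|^2S(\omega)\le8nW^2\sum_{l=0}^{N-1}|z|^4|g|^{2l}.
\]
As $|z|^4$ is integrable, the terms $l=0,1$ contribute $O(nW^4)$ to $R_0$. For $l\ge2$,
\[
|z|^4|g|^{2l}\le(4W/n)^4(W/4)^{2l-4}=16^4n^{-4}(W/4)^{2l}.
\]
We sum this geometric series, whose ratio is at least $4$, and integrate over an interval of length $n/10$. The result is
\[
R_0\lesssim nW^4+n^{-2}(W/4)^{2N}.
\]
By \eqref{eq:Vtent} we get $R_0/V\lesssim n^{-2}$, and \eqref{eq:split} completes the proof.
\end{proof}

\subsection{Proof of Theorem \ref{thm:main}}\label{sec:proof}
The lower bound rests on two further lemmas. In both, $C=I$, the rates lie in $(0,1]$ and $b\ne0$. We will also use that, by \eqref{eq:spec},
\begin{equation}\label{eq:low}
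\frac1{2\pi}\int_{-\rho}^{\rho}S(\omega)\dd\omega\le(1+\rho^2)R\qquad\text{for all }\rho>0 .
\end{equation}

\begin{lemma}\label{lem:b}
We have $\|b\|^2\le4(1+\|A\|)^2R$ and $V\le8(1+\|A\|)^2R$.
\end{lemma}

\begin{proof}
Let $\alpha=1+\|A\|$. Since $b=F(\ii\omega)(\ii\omega I-A)$, we have $S(\omega)\ge\|b\|^2/\alpha^2$ for $|\omega|\le1$. The first claim follows from \eqref{eq:spec} and $\int_{-1}^1(1+\omega^2)^{-1}\dd\omega=\pi/2$. For $|\omega|\ge2\alpha$ we have $S(\omega)\le4\|b\|^2/\omega^2$. With \eqref{eq:low} and the first claim, this gives
\[
V\le(1+4\alpha^2)R+\frac{2\|b\|^2}{\pi\alpha}\le(1+4\alpha^2+3\alpha)R\le8\alpha^2R .\qedhere
\]
\end{proof}

Since $\|A\|\le1+T$, the second claim already gives $\kappa(d,W)\gtrsim(1+T)^{-2}$. To obtain the correct order we study $F$ off the imaginary axis.

\begin{lemma}\label{lem:Phi}
Suppose that the weights lie in $[-W,W]$, and for $r>1$ let
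\[
\Phi(r)=\max_{|s|=r}\|sF(s)\| .
\]
Then $\Phi$ is non-increasing, $\log\Phi(r)$ is convex in $\log r$, and for $r\ge2$,
\begin{align}
\Phi(r)&\le2\|b\|\,e^{2T/r},\label{eq:Phi1}\\
\Phi(r)&\le\sqrt{rV/2}\;e^{4d/r}.\label{eq:Phi2}
\end{align}
\end{lemma}

\begin{proof}
The function $sF(s)$ is holomorphic for $|s|>1$, including at infinity. Apply the maximum principle and Hadamard's three circles theorem to $sF(s)y$, and take the supremum over complex unit vectors $y$. This proves the first two claims.

Let $|s|=r\ge2$, so that $|s+a_j|\ge r-1\ge r/2$. Let $U$ be the strictly lower triangular part of $A$, and let $D=\operatorname{diag}((s+a_j)^{-1})_{j<d}$. Then $(sI-A)^{-1}=\sum_{k\ge0}(DU)^kD$, and this matrix is bounded entrywise in absolute value by
\[
\frac2r\sum_{k\ge0}\Bigl(\frac{2W}r\Bigr)^kJ^k .
\]
Each row or column sum of $J^k$ counts monotone sequences of $k$ indices and is at most $\binom dk$. Thus $\|J^k\|\le d^k/k!$, and \eqref{eq:Phi1} follows.

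For \eqref{eq:Phi2} we use the Takenaka--Malmquist functions
\[
e_k(s)=\frac{\sqrt{2a_k}}{s+a_k}\prod_{j<k}\frac{s-a_j}{s+a_j},\qquad k=1,\dots,d-1 .
\]
They are orthonormal on the imaginary axis with respect to $\mathrm{d}\omega/(2\pi)$. Indeed, $|e_k(\ii\omega)|^2=2a_k/(\omega^2+a_k^2)$, and for $k>l$ the function $e_k(s)e_l(-s)$ is $O(|s|^{-2})$ with no poles in the closed right half-plane. By counting dimensions they span all functions $p(s)/\prod_{k<d}(s+a_k)$ with $\deg p\le d-2$, and by \eqref{eq:paths} these include the $F_j$. The squared norms of the $F_j$ sum to $V$. With $\theta=(r+1)/(r-1)$, the Cauchy--Schwarz inequality therefore gives
\[
\|F(s)\|^2\le V\sum_{k=1}^{d-1}|e_k(s)|^2\le\frac{2V}{(r-1)^2}\cdot\frac{\theta^{2d}}{\theta^2-1}=\frac{V\theta^{2d}}{2r}.
\]
Finally, $\theta\le1+4/r\le e^{4/r}$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
\emph{Lower bound.} We must show that $V\lesssim L^2R$. As $L\ge1$, we may assume that $b\ne0$ and that $V=2(1+\rho^2)R$ with $\rho\ge6$. It suffices to prove $\rho\lesssim L$.

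By \eqref{eq:low}, at least half of $V$ comes from frequencies $|\omega|\ge\rho$. There $S(\omega)\le\Phi(\rho)^2/\omega^2$, so $V/2\le\Phi(\rho)^2/(\pi\rho)$. In particular,
\begin{equation}\label{eq:Philow}
\Phi(\rho)^2\ge\rho V .
\end{equation}
Comparing this with \eqref{eq:Phi2} at $r=\rho/e\ge2$ gives
\[
\log\Phi(\rho/e)-\log\Phi(\rho)\le\frac{4ed}\rho\le\frac{11d}\rho .
\]
By convexity, $\log\Phi$ decreases no faster than this, as a function of $\log r$, to the right of $\rho$. Hence
\[
\log\Phi(\rho)\le\log\Phi\bigl((1+W)\rho\bigr)+\frac{11d}\rho\log(1+W)
\le\log(2\|b\|)+\frac{13d}\rho\log(1+W),
\]
where the last step uses \eqref{eq:Phi1} and $W/(1+W)\le\log(1+W)$. Since $d\log(1+W)=L\log(1+T)$, this says that
\[
\Phi(\rho)^2\le4\|b\|^2(1+T)^{26L/\rho}.
\]
The left side is at least $2\rho^3R$ by \eqref{eq:Philow}, and $\|b\|^2\le16(1+T)^2R$ by Lemma \ref{lem:b}. We conclude that
\[
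\rho^3\le32\,(1+T)^{2+26L/\rho}.
\]
If $\rho\le104L$ we are done. Otherwise $\rho\le4(1+T)^{3/4}$, and there are three cases.
\begin{itemize}
\item Let $W\le1$. Then $d\log(1+W)\ge T\log2$, and
\[
\log(1+T)\le4\bigl((1+T)^{1/4}-1\bigr)\le4T(1+T)^{-3/4}.
\]
Thus $L\gtrsim(1+T)^{3/4}\gtrsim\rho$.
\item Let $1<W\le d^{1/6}$. Then $\rho\le8d^{7/8}$ and $L\ge d\log2/\log(1+d^2)\gtrsim d^{7/8}$.
\item Let $W>d^{1/6}$. Then $1+T\le(1+W)^7$, so $L\ge d/7$. Corollary \ref{cor:sine} and $\sin(\pi/(2d))\ge1/d$ give $\rho\le d$.
\end{itemize}
In each case $\rho\lesssim L$.

\emph{Upper bound.} The model with unit rates and the single edge $d-1\to d$ of weight $-W$ has $R/V=1/2$. We may therefore assume that $L$ exceeds a sufficiently large absolute constant. Adding isolated nodes at the start of the order changes neither $R$ nor $V$, so it suffices to find a model with at most $d$ nodes.

Let $W\le1$. Then $T \geq L-1$ is large and $L\asymp T/\log T$. Choose
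\begin{equation}\label{eq:choice}
N=\lceil30\log T\rceil,\qquad n=\Bigl\lfloor\frac{d-1}{2N}\Bigr\rfloor .
\end{equation}
Since $d\ge T$, we have $n\asymp d/\log T$. Thus $t=Wn\asymp L$ and $t_0\le t\le T$. By Proposition \ref{prop:random}, some choice of block sizes gives $R/V\lesssim L^{-2}$. This model has at most $2nN+1\le d$ nodes, and all its weights are $-W$.

For $1<W<8$ we use the model for $W=1$, since $L(d,W)\lesssim L(d,1)$.

For $W\ge8$ choose
\[
N=4+\Bigl\lceil\frac{3\log d}{\log W}\Bigr\rceil\asymp\frac dL,\qquad n=\Bigl\lfloor\frac d{2N}\Bigr\rfloor .
\]
Then $n\asymp L$ and $t_0\le n\le d$. The model in Proposition \ref{prop:tent} has $(2n-1)N+1\le d$ nodes, weights in $[-W,W]$, and $R/V\lesssim L^{-2}$.
\end{proof}

\begin{ex}[Changing all signs]
Let $W=1$ and let $d$ be large. The proof gives a lower triangular $M$ with diagonal $-1$ and all entries in $\{0,-1\}$. For $C=I$ we have $\Sigma_{dd}=1/2+R$, and $V\gtrsim d^2$ by \eqref{eq:Vbig} and \eqref{eq:choice}. Hence even the total variance of the last node satisfies
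\[
\Sigma_{dd}\lesssim\Bigl(\frac{\log d}d\Bigr)^2\,b\,\bSigma_{11}b^T .
\]
If every edge weight is changed to $+1$, the resulting model has $\Sigma_{dd}\ge\frac12+\frac12b\,\bSigma_{11}b^T$ by \eqref{eq:hansen}.
\end{ex}

\subsection{Bounds that do not depend on the dimension}
The cascades have large degrees. The next result shows that this is necessary when $W\le1$.

\begin{corollary}\label{cor:degree}
Let $0<W\le1$ and $\Delta\ge1$. Among the models defining $\kappa(d,W)$, consider those in which every node has at most $\Delta$ neighbours. The infimum of $R/V$ over those with $V>0$ is within absolute factors of
\[
\min\{1+W\Delta,\,L(d,W)\}^{-2}.
\]
\end{corollary}

\begin{proof}
The off-diagonal part of $A$ has absolute row and column sums at most $W\Delta$, so $\|A\|\le1+W\Delta$. The lower bound follows from Lemma \ref{lem:b} and Theorem \ref{thm:main}.

For the upper bound, a single edge suffices unless $\min\{1+W\Delta,L\}$ is large. In that case replace $n$ in \eqref{eq:choice} by $\min\{n,\lfloor\Delta/6\rfloor\}$, so that $Wn\asymp\min\{1+W\Delta,L\}$, and apply Proposition \ref{prop:random}. The neighbours of a node lie in at most three blocks, so there are at most $6n\le\Delta$ of them.
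\end{proof}

\begin{rem}
The constant $1/2$ does hold on average. Fix a diagonal $C$ and rates in $(0,1]$, and let the entries $m_{jk}$, $k<j$, be independent with mean zero and finite variance. Distinct paths in \eqref{eq:paths} then have uncorrelated weights. Thus $\mathbb ES$ is a non-negative combination of the functions $S$ of single paths with unit weights and noise only at the first node. Each such model satisfies \eqref{eq:hansen}, so $\mathbb ER\ge\frac12\mathbb EV$. See \citet{HVG12} for computations of expected variances in random triangular networks.
\end{rem}

\section{Concluding remarks}

For acyclic models with diagonal volatility and rates in $(0,1]$, a lower bound of the form \eqref{eq:hansen} holds for all sign patterns, with best constant $\sin^2(\pi/(2d))$. When $C=I$, Theorem \ref{thm:main} shows that the order $d^{-2}$ is reached precisely when the weights may grow like a positive power of $d$. For a fixed bound on the weights the order is $(\log d/d)^2$. If the degrees are bounded as well, Lemma \ref{lem:b} gives a constant that does not depend on $d$.

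We have not optimized the absolute constants, and we do not know whether $(d/\log d)^2\kappa(d,W)$ converges for fixed $W$. We have also not determined the optimal dependence on the degree uniformly for $W>1$.

\end{document}
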